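# SHARP LIPSCHITZ BOUNDS FOR KRYLOV RESIDUALS IN INEXACT NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo's second semilocal convergence theorem for inexact Newton methods controls differences of residuals. It applies to a splitting with iteration matrix $\|H\|\le h<1$ because the residual after $m$ inner steps is Lipschitz continuous, with constant $h^m$ in the right-hand side. We determine how far this property extends to Krylov methods in real Hilbert spaces. The GMRES residual is globally Lipschitz continuous in the right-hand side, and its best constant is $(2h/(1-h))^m$. In the worst case, no $m$-step Krylov method has a constant below $h^m$, and none with finite termination has a constant below that of GMRES. For Newton-GMRES preconditioned by the initial Jacobian, this gives a sharp threshold for the Kantorovich product $\beta\gamma$. If $\beta\gamma<5/18$, the sensitivity of the iterates to the starting point decays geometrically for every $m$. If $\beta\gamma>5/18$, one quadratic equation makes it grow geometrically for every $m$, at certain starting points from which the iterates converge quadratically.

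*Mathematics subject classification:* 65H10, 65F10.

*Key words:* Inexact Newton methods, Residual control, GMRES, Lipschitz continuity, Lower bounds.

## 1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be Banach spaces, $\mathcal D\subset\mathcal X$ an open convex set, and $F:\mathcal D\to\mathcal Y$ a continuously differentiable mapping. An inexact Newton method [4] for the equation

$$F(x)=0 \tag{1.1}$$

leaves a residual $r_n$ in each Newton equation:

$$x_{n+1}=x_n+s_n,\qquad F'(x_n)s_n=-F(x_n)+r_n. \tag{1.2}$$

Its semilocal theory starts from the Kantorovich hypotheses

$$\|F'(x_0)^{-1}F(x_0)\|\le\beta,\qquad \|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\gamma\|x-y\|,\quad x,y\in\mathcal D. \tag{1.3}$$

Guo [9] studied two controls on the residuals. The Type I control bounds $\|F'(x_0)^{-1}r_n\|$ by a fraction of $\|F'(x_0)^{-1}F(x_n)\|$, and its convergence criterion has since been improved (see [1, 5, 14]). The Type II control is

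$$\|F'(x_0)^{-1}(r_n-r_{n-1})\|\le\eta\|x_n-x_{n-1}\|. \tag{1.4}$$

**Theorem 1.1 (see [9], Th. 2.7).** *Assume the Lipschitz condition in* (1.3), *the bound $\|x_1-x_0\|\le\beta$, and* (1.4) *with $\eta<1$. Let $2\beta\gamma\le(1-\eta)^2$, and let $t^*$ be the smaller zero of $\frac\gamma2t^2-(1-\eta)t+\beta$. If the closed ball $\overline{B(x_0,t^*)}$ lies in $\mathcal D$, then $\{x_n\}$ converges.*

The limit solves (1.1) exactly when $r_n\to0$. This proviso is absent from [9], but a constant residual shows that it is needed.

Guo proposes (1.4) as a form of Lipschitz continuity that can be expected of an iterative inner solver, and verifies it for splittings $F'(x_n)=B_n-C_n$. There each Newton equation takes the form

$$Ax=b,\qquad A=I-H,\qquad \|H\|\le h<1, \tag{1.5}$$

with $H=B_n^{-1}C_n$, and $m$ inner steps leave the residual $H^mb$. The Lipschitz continuity of this expression gives (1.4) with $\eta=c_1h^m+c_2mh^{m-1}$, and hence an estimate of the number of inner steps [9, Cor. 3.3].

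In practice a splitting is usually accelerated by a Krylov method such as GMRES [13]. This reduces the residual, but makes it a nonlinear function of $b$. We ask whether the Lipschitz estimate behind Guo's corollary survives acceleration, and whether any Krylov method improves it.

The closest work that we know is that of Gratton, Titley-Peloquin, Toint and Tshimanga Ilunga [6]. For symmetric positive definite $A$, they compute the Jacobian of the conjugate gradient iterate at a given $b$ and bound its norm; see also [3]. For general matrices, perturbations of Krylov bases are studied in [2], but these bases become arbitrarily ill-conditioned near an invariant subspace. The estimates in [15] concern the norm of the GMRES residual for a perturbed matrix. Hückelheim and Hovland [10] observe divergence of the derivatives of GMRES in experiments, and note the lack of a theory for nonsymmetric systems. For Newton-like iterations, convergence of derivatives is known under a contraction hypothesis [8]. We have not found a global Lipschitz bound for the GMRES residual vector in the literature.

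In Section 2 we prove such a bound in real Hilbert spaces, with no assumption of symmetry or normality. The best constant with respect to $b$ is $\kappa(h)^m$, where

$$\kappa(h)=\frac{2h}{1-h}.$$

So Guo's estimate extends to GMRES with $\kappa(h)$ in place of $h$, and it decays with $m$ exactly when $h<1/3$. We then give lower bounds for all Krylov methods. The constant $h^m$ is optimal among all of them, and $\kappa(h)^m$ is optimal among those with finite termination.

In Section 3 we take $B_n=F'(x_0)$. We show that $\beta\gamma=5/18$ is the sharp threshold for the decay of the sensitivity of Newton-GMRES to its starting point.

All our lower bounds concern Lipschitz continuity between arbitrary pairs of points. They do not exclude (1.4) along a single sequence.

## 2. Lipschitz Continuity Theorems

From now on $\mathcal X$ is a real Hilbert space, $m\ge1$ and $0<h<1$. Inner iterations start from zero and use exact arithmetic. Let $\Pi_m$ denote the real polynomials of degree at most $m$, and put

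$$\mathcal K_m=\operatorname{span}\{b,Hb,\dots,H^{m-1}b\}.$$

The *grade* of $b$ is the dimension of the span of all the vectors $H^jb$, $j\ge0$.

### 2.1. Upper Bounds for GMRES

Let $A=I-H$ be bounded and invertible. The GMRES residual $R_m(H,b)$ is the vector of least norm among all $p(H)b$ with $p\in\Pi_m$ and $p(1)=1$. Equivalently, it is the component of $b$ orthogonal to $A\mathcal K_m$. It vanishes if and only if $b$ has grade at most $m$.

In the next two lemmas we assume $r=R_m(H,b)\ne0$. We put $e_0=r/\|r\|$ and choose an orthonormal basis $e_1,\dots,e_m$ of $A\mathcal K_m$. Then $e_0,\dots,e_m$ is an orthonormal basis of $\mathcal K_{m+1}$.

Recovering $p$ from $p(H)b$ can be arbitrarily ill-conditioned. The first lemma shows that the factor $\|r\|$ always compensates for this.

**Lemma 2.1.** *Let $f,g\in\Pi_1$ and $S,T\in\operatorname{span}\{I,A^{-1}\}$ satisfy*

$$(zI-H)A^{-1}=f(z)S+g(z)T,\qquad z\in\mathbb R, \tag{2.1}$$

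*and put $\varphi_j=f^{m-j}g^j$. Then there are linear functionals $\omega_0,\dots,\omega_m$ on $\mathcal K_{m+1}$ such that*

$$\|r\|\,p=\sum_{j=0}^m\omega_j\big(p(H)b\big)\,\varphi_j\quad(p\in\Pi_m),\qquad \|\omega_j\|\le\binom mj\|S\|^{m-j}\|T\|^j. \tag{2.2}$$

*Proof.* Take determinants in $\mathcal K_{m+1}$ with respect to $e_0,\dots,e_m$. The vectors $A^{-1}e_1,\dots,A^{-1}e_m$ form a basis of $\mathcal K_m$. Hence

$$d_z(x)=\det\big(x,\ (zI-H)A^{-1}e_1,\ \dots,\ (zI-H)A^{-1}e_m\big)$$

is a linear functional on $\mathcal K_{m+1}$ that vanishes on $(zI-H)\mathcal K_m$. For $p\in\Pi_m$ this subspace contains $p(H)b-p(z)b$, so

$$d_z(p(H)b)=p(z)\,d_z(b).$$

In particular $z^md_z(b)=d_z(H^mb)$, which is a polynomial in $z$ of degree at most $m$. The polynomial $d_z(b)$ is therefore constant. Its value at $z=1$ is $\det(b,e_1,\dots,e_m)=\|r\|$. Thus

$$\|r\|\,p(z)=d_z(p(H)b).$$

Now insert (2.1) and expand the last $m$ columns, noting that $Se_i,Te_i\in\mathcal K_{m+1}$. Let $\omega_j(x)$ be the sum of the $\binom mj$ determinants with first column $x$ in which $j$ columns are of the form $Te_i$ and the other $m-j$ are of the form $Se_i$. This gives the identity in (2.2), and Hadamard's inequality gives the bound. ∎

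**Lemma 2.2.** *Under the hypotheses of Lemma* 2.1, *let $H(t)=H+t\dot H$ and $b(t)=b+t\dot b$. Then $r(t)=R_m(H(t),b(t))$ is smooth near $t=0$, and*

$$\|\dot r(0)\|\le\sum_{j=0}^m\binom mj\|S\|^{m-j}\|T\|^j\|u_j\|,\qquad u_j=\frac{d}{dt}\Big|_{t=0}\varphi_j(H(t))\,b(t). \tag{2.3}$$

*Proof.* Write $e_i=p_i(H)b$ with $p_i\in\Pi_m$, and put $e_i(t)=p_i(H(t))b(t)$. Then $\|r\|p_0(1)=1$, and $p_1,\dots,p_m$ is a basis of $\{p\in\Pi_m:p(1)=0\}$. So $r(t)$ is determined by

$$r(t)=\|r\|e_0(t)+\sum_{i=1}^mc_i(t)e_i(t),\qquad \langle r(t),e_i(t)\rangle=0\quad(1\le i\le m).$$

The Gram matrix of the $e_i(t)$ is the identity at $t=0$. Hence the $c_i$ are smooth near $0$, and $c_i(0)=0$.

Differentiate both relations at $t=0$. By the first, the component of $\dot r$ orthogonal to $e_1,\dots,e_m$ has norm at most $\|r\|\|\dot e_0\|$. By the second, $\langle\dot r,e_i\rangle=-\langle r,\dot e_i\rangle$ for $i\ge1$. Therefore

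$$\|\dot r\|^2\le\sum_{i=0}^m\|r\|^2\|\dot e_i\|^2.$$

Applying (2.2) to $p_i$ gives $\|r\|\dot e_i=\sum_j\omega_j(e_i)u_j$. Since $\sum_i\omega_j(e_i)^2=\|\omega_j\|^2$, Minkowski's inequality yields $\|\dot r\|\le\sum_j\|\omega_j\|\|u_j\|$. This proves (2.3). ∎

These lemmas give the following global estimates.

**Theorem 2.3.** *Let $b,\tilde b\in\mathcal X$ and $\kappa=\kappa(h)$. If $\|H\|,\|\tilde H\|\le h$, then*

$$\|R_m(H,b)-R_m(\tilde H,\tilde b)\|\le\kappa^m\|b-\tilde b\|+\frac{m\kappa^{m-1}}{1-h}\|H-\tilde H\|\,\|b\|, \tag{2.4}$$

$$\|R_m(H,b)-R_m(H,\tilde b)\|\le\Big(\frac{2h}{1-h^2}\Big)^m\|A^m(b-\tilde b)\|. \tag{2.5}$$

*For every bounded invertible $A=I-H$, with no restriction on $\|H\|$,*

$$\|R_m(H,b)-R_m(H,\tilde b)\|\le\big(1+\|A\|\|A^{-1}\|\big)^m\|b-\tilde b\|. \tag{2.6}$$

*Proof.* Consider $r(t)=R_m(H(t),b(t))$ along a segment $0\le t\le1$ on which $I-H(t)$ is invertible. By Lemma 2.2, $r$ is smooth near each point where it is nonzero. It is also continuous at its zeros, because $\|r(t)\|$ is an infimum of continuous functions.

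Suppose that $\|\dot r(t)\|\le C$ wherever $r(t)\neq0$. Then $\|r(1)-r(0)\|\le C$. Indeed, if $r$ has no zero we integrate over $[0,1]$. Otherwise we integrate from $0$ to the first zero and from the last zero to $1$. It is thus enough to bound the right side of (2.3).

For (2.4), take $f=1$, $g=z$, $S=I-A^{-1}=-HA^{-1}$ and $T=A^{-1}$. Then

$$\|S\|\le\frac h{1-h},\qquad\|T\|\le\frac1{1-h},\qquad\|u_j\|\le h^j\|\dot b\|+jh^{j-1}\|\dot H\|\|b\|.$$

Summing, we obtain

$$\|\dot r\|\le\kappa^m\|\dot b\|+\frac{m\kappa^{m-1}}{1-h}\|\dot H\|\|b\|.$$

Move first from $H$ to $\tilde H$ with $b$ fixed, and then from $b$ to $\tilde b$. This gives (2.4).

In the other two cases $\dot H=0$. For any real $c$, (2.1) holds with

$$f=1-c(1-z),\qquad g=1-z,\qquad S=I,\qquad T=cI-A^{-1}.$$

For $c=0$ we have $u_j=A^j\dot b$, and (2.6) follows.

For general $c$ we have $f(H)=-TA$ and $g(H)=A$. Hence $\|u_j\|\le\|T\|^{m-j}\|A^m\dot b\|$, and

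$$\|\dot r\|\le(2\|T\|)^m\|A^m\dot b\|.$$

Take $c=1/(1-h^2)$. If $y=Ax$, then $\|x-y\|^2\le h^2\|x\|^2$, and completing the square turns this into $\|x-cy\|\le ch\|y\|$. Thus $\|T\|\le h/(1-h^2)$, which proves (2.5). ∎

### 2.2. Lower Bounds for All Krylov Methods

An *$m$-step Krylov method* is any rule that assigns to a system (1.5) a polynomial $p\in\Pi_m$ with $p(1)=1$. Its residual is $R(H,b)=p(H)b$, and its approximate solution $A^{-1}(b-R(H,b))$ lies in $\mathcal K_m$. The rule may use complete information about $H$ and $b$.

For $0\le k\le m$, call the method *$k$-exact* if $R(H,b)=0$ whenever $b$ has grade at most $k$. Every method is $0$-exact. The case $k=m$ is the finite termination property of GMRES and of the full orthogonalization method (FOM).

The worst-case constant of a method is the supremum of the Lipschitz constants of $R(H,\cdot)$ over all $\mathcal X$ and all $\|H\|\le h$. Let $L_{m,k}(h)$ be its infimum over the $k$-exact $m$-step methods. It is finite by (2.4). We write $\|p\|_h=\max\{|p(z)|:z\in\mathbb C,\ |z|=h\}$.

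The next proof uses two familiar ideas. A residual polynomial can be large at eigenvalues that $b$ barely excites [12]. Also, for normal matrices, duality gives one vector that realizes a polynomial minimax value (cf. [7]).

**Lemma 2.4.** *There is $p\in\Pi_m$, with a zero of order at least $k$ at $z=h$, such that $p(1)=1$ and $\|p\|_h\le L_{m,k}(h)$.*

*Proof.* Choose distinct $\lambda_1,\dots,\lambda_k\in(0,h)$. Let $\mathcal P\subset\Pi_m$ consist of the polynomials vanishing at these points, and let $\Lambda>0$ be the norm of the functional $p\mapsto p(1)$ on $(\mathcal P,\|\cdot\|_h)$.

By the Hahn-Banach and Riesz theorems, $p(1)=\operatorname{Re}\int p\,d\nu$ on $\mathcal P$ for some complex measure $\nu$ on $|z|=h$ of total variation $\Lambda$. The probability measure $\mu=|\nu|/\Lambda$ then satisfies

$$|p(1)|\le\Lambda\|p\|_{L^2(\mu)},\qquad p\in\mathcal P. \tag{2.7}$$

Only finitely many moments of $\mu$ enter (2.7). By Carathéodory's theorem we may therefore take $\mu$ finitely supported.

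Regard the complex space $L^2(\mu)$ as a real Hilbert space, and let $Z$ be multiplication by $z$. Put

$$\mathcal X=\mathbb R^k\oplus L^2(\mu),\qquad H=\operatorname{diag}(\lambda_1,\dots,\lambda_k)\oplus Z,\qquad b_\varepsilon=(1,\dots,1)\oplus\varepsilon .$$

Then $\|H\|=h$, and $b_0$ has grade $k$.

Suppose that a $k$-exact method has a finite Lipschitz constant $L$ for this $H$, and let $p_\varepsilon$ be its polynomial at $b_\varepsilon$, $\varepsilon>0$. Since $R(H,b_0)=0$, we have $\|p_\varepsilon(H)b_\varepsilon\|\le L\varepsilon$. Hence

$$|p_\varepsilon(\lambda_j)|\le L\varepsilon\quad(1\le j\le k),\qquad\|p_\varepsilon\|_{L^2(\mu)}\le L.$$

The polynomial of degree less than $k$ that interpolates $p_\varepsilon$ at the $\lambda_j$ has coefficients $O(\varepsilon)$. Subtract it from $p_\varepsilon$ and apply (2.7). This gives $1-O(\varepsilon)\le\Lambda(L+O(\varepsilon))$, so $L\ge1/\Lambda$.

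Consequently some $p\in\mathcal P$ has $p(1)=1$ and $\|p\|_h=1/\Lambda\le L_{m,k}(h)$. Let all the $\lambda_j$ tend to $h$, and take a convergent subsequence of these polynomials. ∎

**Theorem 2.5.** *We have*

$$L_{m,0}(h)=h^m,\qquad L_{m,m}(h)=\Big(\frac{2h}{1-h}\Big)^m. \tag{2.8}$$

*The first value is attained by the splitting method and the second by GMRES. For $1\le k\le m$,*

$$h^m\Big(\frac\theta{\mathrm e}\Big)^k\le L_{m,k}(h)\le h^m(4\mathrm e\,\theta)^k,\qquad\theta=\max\Big\{1,\frac k{m(1-h)}\Big\}. \tag{2.9}$$

*Proof.* Put $L=L_{m,k}(h)$, and take $p$ from Lemma 2.4. If $k=m$, then $p(z)=((z-h)/(1-h))^m$, so $L\ge|p(-h)|=\kappa(h)^m$. GMRES attains this value by (2.4).

For any $k$, Bernstein's inequality gives $\|p^{(k)}\|_h\le(m/h)^kL$. The maximum principle for $p^{(k)}(z)/z^{m-k}$ on $|z|\ge h$ then gives $|p^{(k)}(t)|\le m^kh^{-m}L$ for $h\le t\le1$. By Taylor's formula at $h$,

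$$1=p(1)\le\frac{(m(1-h))^k}{k!}\,h^{-m}L. \tag{2.10}$$

For $k=0$ this reads $L\ge h^m$, which the residual $H^mb$ attains. This proves (2.8).

The lower bound in (2.9) follows from $L\ge L_{m,0}(h)$ when $\theta=1$. When $\theta>1$ it follows from (2.10) and $k!\ge(k/\mathrm e)^k$.

For the upper bound, let $l$ be the integer part of $\min\{m/k,\,1/(1-h)\}$. This minimum is at least $1$ and equals $1/(\theta(1-h))$. Hence

$$kl\le m,\qquad l\ge\frac1{2\theta(1-h)},\qquad h^{l-1}\ge h^{h/(1-h)}\ge\mathrm e^{-1}.$$

Define

$$q(z)=z^{m-kl}\Big(\frac{1+z+\dots+z^{l-1}}l\Big)^k,\qquad R(H,b)=R_k(H,q(H)b).$$

Since $\deg q=m-k$ and $q(1)=1$, this is an $m$-step method. It is $k$-exact because $q(H)$ does not increase the grade. Moreover, $A^kq(H)=l^{-k}H^{m-kl}(I-H^l)^k$. By (2.5), the Lipschitz constant is at most

$$\Big(\frac{2h}{1-h^2}\Big)^kh^{m-kl}\Big(\frac{1+h}l\Big)^k=h^m\Big(\frac2{(1-h)\,l\,h^{l-1}}\Big)^k\le h^m(4\mathrm e\,\theta)^k.\qquad∎$$

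This gives two-sided estimates for the number of inner steps.

**Corollary 2.6.** *Let $0<\eta\le1$ and $1\le k\le m$. For $L_{m,k}(h)\le\eta$, the first of the following conditions is necessary and the second is sufficient:*

$$m\ge\max\Big\{\frac{\ln\eta}{\ln h},\ \frac{kh}{4(1-h)}\Big\},\qquad\qquad m\ge\frac{\ln\eta}{\ln h}+\frac{3k}{1-h}.$$

*Proof.* The bound $m\ge\ln\eta/\ln h$ comes from $L_{m,k}(h)\ge h^m$. If $m<kh/(4(1-h))$, then $\theta\ge4$ and $h^m\ge\mathrm e^{-k/4}$. By (2.9), $L_{m,k}(h)\ge(4\mathrm e^{-5/4})^k>1$. This proves necessity.

Under the second condition, $\theta=1$ and $h^m\le\eta\,\mathrm e^{-3k}$. By (2.9), $L_{m,k}(h)\le\eta(4\mathrm e^{-2})^k\le\eta$. ∎

GMRES solves every system of grade $k$ in $k$ steps. By Corollary 2.6, doing so with a residual that is nonexpansive for all $\|H\|\le h$ takes on the order of $k/(1-h)$ steps as $h\to1$.

**Remark.** The constant in (2.6) is also best possible for every condition number $K>1$. Take $A=\operatorname{diag}(\alpha_1,\dots,\alpha_m,-K)$ with $1=\alpha_1<\dots<\alpha_m<K$, and $b_\varepsilon=(1,\dots,1,\varepsilon)$. As in Lemma 2.4, the GMRES polynomial is $O(\varepsilon)$ at the first $m$ eigenvalues of $H$. So the last coordinate of $R_m(H,b_\varepsilon)/\varepsilon$ tends to $\prod_j(1+K/\alpha_j)$, which can be arbitrarily close to $(1+K)^m$. We do not claim that the coefficient of $\|H-\tilde H\|$ in (2.4) is optimal.

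## 3. Applications

Assume (1.3), with $0<\beta\gamma<1/2$ and $B(x_0,1/\gamma)\subset\mathcal D$. By the Newton-Kantorovich theorem [11], (1.1) has a solution $x^*$ with

$$\gamma\|x^*-x_0\|\le\tau,\qquad\tau=1-\sqrt{1-2\beta\gamma}.$$

Observe that

$$\kappa(\tau)<1\iff\tau<\tfrac13\iff\beta\gamma<\tfrac5{18}.$$

We use the splitting $B_n=F'(x_0)$. Put $G=F'(x_0)^{-1}F$ and $H(x)=I-G'(x)$, so that $\|H(x)\|\le\gamma\|x-x_0\|$. An $m$-step Krylov method turns (1.2) into $x_{n+1}=\Phi(x_n)$, where for $x\in B(x_0,1/\gamma)$

$$\Phi(x)=x+s(x),\qquad G'(x)s(x)=-G(x)+\Psi(x),\qquad\Psi(x)=R(H(x),G(x)). \tag{3.1}$$

Here $\Psi(x_n)=F'(x_0)^{-1}r_n$ is the quantity whose differences appear in (1.4). The choice $R=R_m$ is the *Newton-GMRES method*. When we vary the starting point, the preconditioner $F'(x_0)$ stays fixed.

We write $\operatorname{Lip}(\Phi;U)$ for the Lipschitz constant on a set $U$, and

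$$\operatorname{lip}\Phi(x)=\limsup_{y\to x}\frac{\|\Phi(y)-\Phi(x)\|}{\|y-x\|}.$$

In the proofs we take $x_0=0$ and $\gamma=1$. This amounts to replacing $G(x)$ by $\gamma G(x_0+x/\gamma)$ and $R(H,b)$ by $\gamma R(H,b/\gamma)$, which leaves GMRES unchanged.

### 3.1. Semilocal Stability of Newton-GMRES

The first result is the counterpart of the residual estimate in [9, Cor. 3.3].

**Corollary 3.1.** *Let $\tau\le h<1$. For Newton-GMRES,*

$$\|\Psi(x)-\Psi(y)\|\le(m+2)\,\kappa(h)^m\|x-y\|,\qquad x,y\in\overline{B(x_0,h/\gamma)}.$$

*If $\beta\gamma<5/18$, we may choose $\tau<h<1/3$, and the constant then tends to zero as $m\to\infty$.*

*Proof.* On this ball, $\|H(x)\|\le h$ and $\|G(x)\|\le\beta+h+h^2/2\le2h$, since $\beta=\tau-\tau^2/2\le h-h^2/2$. The mappings $G$ and $H$ have Lipschitz constants at most $1+h$ and $1$. So (2.4) gives the constant $(1+h+m)\kappa(h)^m$. ∎

The next theorem needs no lower bound on the number of inner steps.

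**Theorem 3.2.** *Let $\beta\gamma\le1/3$ and $U=B(x_0,1/(200\gamma))$. For every $m\ge1$, the Newton-GMRES iterates from $U$ are well defined and satisfy*

$$\|\Phi^n(x)-x^*\|\le\frac1{5\gamma}\Big(\frac45\Big)^n,\qquad x\in U,\quad n\ge1, \tag{3.2}$$

$$\limsup_{n\to\infty}\operatorname{Lip}(\Phi^n;U)^{1/n}\le\kappa(\tau)^m. \tag{3.3}$$

*Proof.* Let $t=\|x\|<1$ and $u=\|G(x)\|$. Minimality of the residual gives $\|\Psi(x)\|\le t^mu\le tu$. Also, $G'(x)s(x)$ is an orthogonal projection of $-G(x)$. Hence

$$\|s(x)\|\le\frac u{1-t},\qquad\|G(\Phi(x))\|\le tu+\frac{u^2}{2(1-t)^2}, \tag{3.4}$$

where the second inequality holds provided that $t+\|s(x)\|<1$.

Put $\Omega=\{x:\|x\|<1,\ \|G(x)\|\le1/16\}$. For $x\in\Omega$, Taylor's formula at $0$ gives

$$t-\frac{t^2}2\le\beta+u\le\frac13+\frac1{16}<\frac{21}{50},$$

so $t<3/5$. By (3.4), $\|s(x)\|\le5/32$ and

$$\|G(\Phi(x))\|\le\Big(\frac35+\frac{25}{128}\Big)u\le\frac45u.$$

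Thus $\Phi(\Omega)\subset\Omega$.

For $x\in U$ we have $u\le\beta+t+t^2/2\le0.34$. So (3.4) gives $\|s(x)\|\le0.342$ and $\|G(\Phi(x))\|\le0.061$, whence $\Phi(U)\subset\Omega$. It follows that $\|G(\Phi^n(x))\|\le\frac1{16}(\frac45)^{n-1}$.

The ball $B(0,3/5)$ contains $x^*$, and on it $\|G(x)-G(y)\|\ge\frac25\|x-y\|$. This proves (3.2).

By Corollary 3.1 with $h=3/5$, the mappings $s$ and $\Phi$ are Lipschitz continuous on $B(0,3/5)$. Moreover $s(x^*)=0$. Put $A_*=G'(x^*)$ and, as in [4], $\|y\|_*=\|A_*y\|$. From (3.1),

$$A_*\Phi(x)=\Psi(x)+[A_*x-G(x)]+[A_*-G'(x)]s(x).$$

On a small ball $B(x^*,\delta)$, the last two terms have Lipschitz constants $O(\delta)$. On the same ball $\|H(x)\|\le\tau+\delta$ and $\|G(x)\|=O(\delta)$, so (2.4) gives

$$\|\Psi(x)-\Psi(y)\|\le\kappa(\tau+\delta)^m\|G(x)-G(y)\|+O(\delta)\|x-y\|.$$

Since $\|G(x)-G(y)\|\le(1+O(\delta))\|x-y\|_*$, we obtain

$$\|\Phi(x)-\Phi(y)\|_*\le\big(\kappa(\tau)^m+O(\delta)\big)\|x-y\|_*,\qquad x,y\in B(x^*,\delta). \tag{3.5}$$

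By (3.2), all orbits from $U$ stay in $B(x^*,\delta)$ after a fixed number of steps. These first steps contribute a finite Lipschitz factor. Applying (3.5) to the remaining steps and letting $\delta\to0$ proves (3.3). ∎

### 3.2. Sharpness of the Constant 5/18

We now construct one equation that serves for every number of inner steps. It also covers every finitely terminating method with the following property:

**(C)** The residual $R(H,b)$ is continuous in $(H,b)$ at every pair for which $b$ has grade $m$.

GMRES has this property by (2.4). So does every method whose residual norm is locally bounded by a multiple of that of GMRES. This includes FOM, by Céa's lemma.

**Theorem 3.3.** *Let $0<\beta\gamma<1/2$ and $0<\sigma<\kappa(\tau)$. There is a quadratic mapping $F:\ell^2\to\ell^2$ satisfying* (1.3) *such that the following hold for every $m\ge1$ and every $m$-exact $m$-step Krylov method with property* (C).

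(i) *$\operatorname{Lip}(\Psi;V)\ge\sigma^m$ for every neighborhood $V\subset B(x_0,1/\gamma)$ of $x^*$.*

(ii) *There are points $w$ arbitrarily close to $x_0$ such that $\Phi^n(w)\to x^*$ quadratically, each $\Phi^n$ is defined near $w$, and*

$$\liminf_{n\to\infty}\big(\operatorname{lip}\Phi^n(w)\big)^{1/n}\ge\sigma^m.$$

*Proof.* **Step 1: the equation.** Put $d_0=1$, and choose distinct $d_1,d_2,\dots\in(0,1)$ so close to $1$ that

$$\frac{\tau(1+d_j)}{1-\tau d_j}\ge\sigma,\qquad j\ge0. \tag{3.6}$$

Let $D=\operatorname{diag}(d_1,d_2,\dots)$, and write $x=(a,v,\xi)\in\mathbb R\oplus\ell^2\oplus\mathbb R\cong\ell^2$. Let $Q$ be the symmetric bilinear mapping with

$$Q(x,x)=\big(a^2-\|v\|^2-\xi^2,\ 2aDv,\ -2a\xi\big),$$

and define

$$F(x)=G(x)=x-(\beta,0,0)-\tfrac12Q(x,x).$$

Since $\|D\|\le1$, we have $\|Q(x,x)\|\le\|x\|^2$. For unit vectors $x,y$, polarization gives

$$\|Q(x,y)\|\le\tfrac14\big(\|x+y\|^2+\|x-y\|^2\big)=1.$$

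As $H(x)=Q(x,\cdot)$, the hypotheses (1.3) hold with $\gamma=1$. Moreover,

$$x^*=(\tau,0,0),\qquad H(x^*)=\tau\operatorname{diag}(1,D,-1).$$

**Step 2: an invariant subspace.** Fix $m$. Let $\mathcal X_m$ be the subspace on which $v_j=0$ for all $j\ge m$, and let $W=\{x\in\mathcal X_m:\xi=0\}$. Their dimensions are $m+1$ and $m$. If $x$ lies in either subspace, then that subspace contains $G(x)$ and is invariant under $H(x)$. So $\Phi$ preserves both subspaces.

For $w\in W$ with $\|w\|<1$, the vector $G(w)$ has grade at most $m$. Hence $\Psi(w)=0$, and $\Phi(w)$ is the exact Newton iterate $N(w)$. Let $H_w$ be the restriction of $H(w)$ to $W$, and put

$$p_w(z)=\frac{\det(zI-H_w)}{\det(I-H_w)},\qquad\Delta(w)=\det\big(G(w),H_wG(w),\dots,H_w^{m-1}G(w)\big).$$

Call $w$ *regular* if $\Delta(w)\ne0$, that is, if $G(w)$ has grade exactly $m$.

The polynomial $\Delta$ is not identically zero. Indeed, $G|_W$ is a local diffeomorphism at $x^*$. Along the curve through $x^*$ on which $G(w)=t(1,\dots,1)\in W$, the quotient $\Delta(w)/t^m$ tends to the Vandermonde determinant of the distinct numbers $\tau d_0,\dots,\tau d_{m-1}$.

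**Step 3: the transverse multiplier.** Let $w$ be regular, and let $x\to w$ in $\mathcal X_m$. Write the polynomial chosen by the method at $x$ as $P_x(z)=1-(1-z)q_x(z)$, with $q_x\in\Pi_{m-1}$. By (C), $\Psi(x)\to0$. Hence

$$q_x(H(x))G(x)=-s(x)\to-s(w).$$

The vectors $H(x)^jG(x)$, $0\le j<m$, converge to a linearly independent family, so $q_x$ converges. The limit $P$ of $P_x$ satisfies $P(H_w)G(w)=0$ and $P(1)=1$. Since $G(w)$ has grade $m$, this forces $P=p_w$.

For $p\in\Pi_m$, the $\xi$-coordinate of $p(H(x))G(x)$ is a polynomial in $x\in\mathcal X_m$ that vanishes on $W$. It therefore equals $\xi\,c(p,x)$, where $c$ is linear in $p$ and polynomial in $x$. Differentiating in $\xi$ at $x^*$, where $G$ vanishes, we find

$$c(p,x^*)=(1+\tau)\,p(-\tau). \tag{3.7}$$

The $\xi$-coordinate of $G(x)$ is $(1+a)\xi$. So the $\xi$-coordinate of the linear equation in (3.1) reads

$$\xi s_a+(1+a)s_\xi=-(1+a)\xi+\xi\,c(P_x,x).$$

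Solving for $\xi+s_\xi$, we obtain, as $x\to w$,

$$[\Phi(x)]_\xi=\xi\,\big(M(w)+o(1)\big),\qquad M(w)=\frac{c(p_w,w)-[N(w)-w]_a}{1+[w]_a}. \tag{3.8}$$

This formula defines $M$ as a real analytic function on the whole open unit ball of $W$. By (3.6) and (3.7),

$$|M(x^*)|=|p_{x^*}(-\tau)|=\prod_{j=0}^{m-1}\frac{\tau(1+d_j)}{1-\tau d_j}\ge\sigma^m. \tag{3.9}$$

**Step 4: the starting point.** The Newton sequence from $0$ is $(a_n,0,0)$, where $a_n$ increases strictly to $\tau$. Since $G'(x^*)$ is invertible, there is an open ball $U_0\subset W$ about $0$ whose Newton orbits stay in the open unit ball and converge quadratically to $x^*$. Each $N^n$ is real analytic on $U_0$.

We have $N'(w)=G'(w)^{-1}Q(N(w)-w,\cdot)$. At $(a_n,0,0)$, its restriction to $W$ is the invertible matrix

$$(a_{n+1}-a_n)\operatorname{diag}\Big(\frac{d_j}{1-a_nd_j}\Big)_{0\le j<m}.$$

Thus $N^n(U_0)$ has interior points in $W$. The analytic function $\Delta M$ is not identically zero, by Step 2 and (3.9). Hence $(\Delta M)\circ N^n$ is not identically zero on $U_0$, and its zeros form a null set. Consequently, for almost every $w\in U_0$, all the points $w_n=N^n(w)$ are regular and satisfy $M(w_n)\ne0$.

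Fix such a $w$. By (C), $\Phi$ is continuous at every $w_n$, so each $\Phi^n$ is defined near $w$. By (3.8) and induction, for fixed $n$,

$$\big[\Phi^n(w+(0,0,\xi))\big]_\xi=\xi\Big(\prod_{j<n}M(w_j)+o(1)\Big),\qquad\xi\to0.$$

Therefore $\operatorname{lip}\Phi^n(w)\ge\prod_{j<n}|M(w_j)|$. The factors are nonzero and tend to $|M(x^*)|$, so (3.9) gives (ii).

Finally, Step 3 shows that $\operatorname{lip}\Psi(w_n)\ge|c(p_{w_n},w_n)|$. The right side tends to $(1+\tau)|M(x^*)|>\sigma^m$, and $w_n\to x^*$. This gives (i). ∎

Theorems 3.2 and 3.3 together determine the worst-case behavior.

**Corollary 3.4.** *Let $0<\beta\gamma\le1/3$ and $m\ge1$. For Newton-GMRES, the supremum of the left side of* (3.3) *over all equations satisfying the assumptions of this section is*

$$\kappa(\tau)^m=\Big(\frac2{\sqrt{1-2\beta\gamma}}-2\Big)^m.$$

*If $\beta\gamma<5/18$, then $\operatorname{Lip}(\Phi^n;U)$ always tends to zero geometrically. If $5/18<\beta\gamma\le1/3$, there is an equation for which, whatever $m$ is chosen, $\Phi^n\to x^*$ uniformly on $U$ while $\operatorname{Lip}(\Phi^n;U)$ tends to infinity geometrically.*

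**Remark.** The instability is caused by the acceleration. For the plain splitting, $\Psi(x)=H(x)^mG(x)$, and the derivation of (3.5) gives the factor $\tau^m<1$ for every $\beta\gamma<1/2$.

For fixed $m$, the restriction of $F$ to $\mathcal X_m$ is an example in $\mathbb R^{m+1}$. For $m=1$ it is

$$F(a,\xi)=\Big(a-\beta-\frac{a^2-\xi^2}2,\ (1+a)\xi\Big),\qquad M=-\frac{2a}{1-a}.$$

The unstable orbits that we construct are fixed by the symmetry $\xi\mapsto-\xi$ of the equation. We make no claim about typical starting points in the whole space. At $\beta\gamma=5/18$, (3.3) excludes geometric growth but does not decide whether the Lipschitz constants stay bounded.

## References

[1] I.K. Argyros, S. Hilout and Á.A. Magreñán, Robust semi-local convergence analysis for inexact Newton method, *Appl. Math. Comput.*, **227** (2014), 741-754.

[2] J.-F. Carpraux, S.K. Godunov and S.V. Kuznetsov, Condition number of the Krylov bases and subspaces, *Linear Algebra Appl.*, **248** (1996), 137-160.

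[3] B. Christianson, Differentiating through conjugate gradient, *Optim. Methods Softw.*, **33** (2018), 988-994.

[4] R.S. Dembo, S.C. Eisenstat and T. Steihaug, Inexact Newton methods, *SIAM J. Numer. Anal.*, **19**:2 (1982), 400-408.

[5] O.P. Ferreira and B.F. Svaiter, A robust Kantorovich's theorem on the inexact Newton method with relative residual error tolerance, *J. Complexity*, **28** (2012), 346-363.

[6] S. Gratton, D. Titley-Peloquin, Ph. Toint and J. Tshimanga Ilunga, Differentiating the method of conjugate gradients, *SIAM J. Matrix Anal. Appl.*, **35**:1 (2014), 110-126.

[7] A. Greenbaum and L. Gurvits, Max-min properties of matrix factor norms, *SIAM J. Sci. Comput.*, **15**:2 (1994), 348-358.

[8] A. Griewank, C. Bischof, G. Corliss, A. Carle and K. Williamson, Derivative convergence for iterative equation solvers, *Optim. Methods Softw.*, **2** (1993), 321-355.

[9] X.-P. Guo, On semilocal convergence of inexact Newton methods, *J. Comput. Math.*, **25**:2 (2007), 231-242.

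[10] J. Hückelheim and P. Hovland, Differentiating through linear solvers, arXiv:2404.17039, 2024.

[11] L.V. Kantorovich and G.P. Akilov, Functional Analysis, Oxford: Pergamon, 1982.

[12] N.M. Nachtigal, L. Reichel and L.N. Trefethen, A hybrid GMRES algorithm for nonsymmetric linear systems, *SIAM J. Matrix Anal. Appl.*, **13**:3 (1992), 796-825.

[13] Y. Saad and M.H. Schultz, GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems, *SIAM J. Sci. Statist. Comput.*, **7**:3 (1986), 856-869.

[14] W.-P. Shen and C. Li, Kantorovich-type convergence criterion for inexact Newton methods, *Appl. Numer. Math.*, **59** (2009), 1599-1611.

[15] J.A. Sifuentes, M. Embree and R.B. Morgan, GMRES convergence for perturbed coefficient matrices, with application to approximate deflation preconditioning, *SIAM J. Matrix Anal. Appl.*, **34**:3 (2013), 1066-1088.
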